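# The Optimal Hypercube Load and a Sharp Threshold for Heterogeneous Hypercuboids in Cascaded Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded distributed computing (CDC) repeats Map computations in order to save communication. In the hypercuboid design of Woolsey, Chen and Ji for cascaded CDC, each file is mapped, and each function is reduced, at $r\ge2$ of the $K$ nodes. Under their Shuffle scheme, every heterogeneous hypercuboid has a smaller load than the homogeneous one, the hypercube, with the same $K$ and $r$. In this paper, we ask whether the advantage survives when both networks shuffle optimally. For independent and arbitrarily long intermediate values, we determine the exact optimal load of every hypercube, over linear and nonlinear schemes. When $K/r\ge3$ is an integer, we then show that some heterogeneous hypercuboid beats the hypercube if and only if $r^3<K^2$. Otherwise, the hypercube is strictly better than all of them.**

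## I. Introduction

Li *et al.* [1] showed that redundant Map computations create multicast opportunities which shorten the Shuffle phase of MapReduce. In *cascaded* CDC, each file is mapped at $r$ nodes and each output function is reduced at $s$ nodes, so that the outputs are already replicated for the next job.

For $r=s$, Woolsey, Chen and Ji placed files and functions on a hypercube [2]. They then allowed unequal side lengths, which gives the nodes unequal storage [3]. One conclusion of [3] is that this heterogeneity lowers the communication load. A similar effect was reported for non-cascaded CDC in [4].

The comparison in [3] is between particular schemes, which are shown there to be within a factor of 4 of optimal. The journal version [5] reduces the factor to $64/29$ for hypercubes. The converse of [1], stated for general data exchange in [6], also applies, but it does not meet the scheme of [3] for any $s\ge3$. Later constructions such as [7], [8] change the placement. These results leave open whether the advantage belongs to the heterogeneous network or to the way it is shuffled.

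*Contributions:* In this paper, we answer this question for hypercuboids with long, independent intermediate values. First, we find the exact optimal load of every hypercube. For $s\ge3$, it is strictly below the load of [3], [5] and strictly above the bound of [1], [6]. Second, for $K=sq$ with integers $s\ge2$ and $q\ge3$, we show that a heterogeneous hypercuboid can improve on the hypercube exactly when $s<q^2$.

The scheme lets a node use transmissions that it would discard in [3]. The converse combines the argument behind Shearer's lemma [9] with repeated use of the copy construction of Zhang and Yeung [10].

## II. Network Model and Problem Formulation

We use the design of [3]. Fix $s\ge2$ and integers $x=(x_1,\ldots,x_s)$ with $x_i\ge2$. The $K=\sum_i x_i$ nodes are partitioned into sets $\mathcal K_1,\ldots,\mathcal K_s$ with $|\mathcal K_i|=x_i$. There are $X=\prod_i x_i$ sets $\mathcal T_1,\ldots,\mathcal T_X$ having one node in each $\mathcal K_i$, which we view as lattice points.

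The $N$ files and the $Q$ functions are each divided into $X$ equal batches. The nodes of $\mathcal T_\ell$ map the $\ell$-th file batch and reduce the $\ell$-th function batch. Hence the computation load is $r=s$, and a node of $\mathcal K_i$ stores a fraction $1/x_i$ of the files. The design is a *hypercube* if all $x_i$ are equal, and is *heterogeneous* otherwise.

The $QN$ intermediate values are independent and uniform strings of $T$ bits. Those of function batch $\alpha$ and file batch $\ell$ form the *block* $V_{\alpha,\ell}$, and $V$ denotes all the blocks. Node $k$ computes $Z_k$ and requests $R_k$, where
$$Z_k=\{V_{\alpha,\ell}:k\in\mathcal T_\ell\},\qquad R_k=\{V_{\alpha,\ell}:k\in\mathcal T_\alpha\setminus\mathcal T_\ell\}.$$
It multicasts a message $M_k$, which may be any function of $Z_k$. It must recover $R_k$ without error from $Z_k$ and all the messages. The load $L$ is the total message length divided by $QNT$. We let $L^*(x)$ be its infimum over all $T$ and all schemes.

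A *node group* contains one or two nodes of each $\mathcal K_i$. Its *type* is the set of $i\in[s]=\{1,\ldots,s\}$ for which it contains two. The type of $V_{\alpha,\ell}$ is that of $\mathcal T_\alpha\cup\mathcal T_\ell$. A block of type $A$ is requested by $|A|$ nodes, and the fraction of blocks having this type is
$$p(A)=\prod_{i\in A}\Big(1-\frac1{x_i}\Big)\prod_{i\notin A}\frac1{x_i}.$$
We write $A+i$ and $A-i$ for adding and removing an element.

The bound of [1], [6] and the scheme of [3] give
$$\sum_A\frac{|A|\,p(A)}{s+|A|-1}\le L^*(x)\le L_{\rm c}(x)=\frac12-\frac1{2X}+\frac{p([s])}{4s-2}.\tag{1}$$
Both $\log t$ and $\log(1-1/t)$ are strictly concave for $t>1$. Therefore, for $K=sq$, the hypercube is the unique *maximizer* of $L_{\rm c}$. Our question is how it ranks under $L^*$.

## III. A 3-dimensional Example

Let $x=(3,3,3)$ and $N=Q=27$. An intermediate value corresponds to an ordered pair of lattice points, and a node corresponds to a plane. There are 162, 324 and 216 values requested by one, two and three nodes, respectively. The scheme of [3] sends the first two kinds in pairs $V_{\alpha,\ell}\oplus V_{\ell,\alpha}$ and pays $3/5$ for each value of the third kind. Its load is $(81+162+129.6)/729\approx0.511$.

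We keep the last step and merge the first two. The lattice contains 81 axis-parallel rectangles, each lying in the plane of one node. A rectangle has two values on each side and four values on its diagonals. Each side belongs to four rectangles.

Split every value into four packets. Give each rectangle its 16 diagonal packets and one packet of every value on its sides. The node whose plane contains the rectangle multiplies the diagonal packets by an $11\times16$ Cauchy matrix. It multicasts seven of the results directly. To each of the other four, it adds the two packets of one side and multicasts the sum.

Consider a node whose plane meets the rectangle in a side $e$. It knows eight diagonal packets and both packets of $e$. The transmission for $e$ therefore supplies an eighth equation in the eight missing diagonal packets. Square submatrices of a Cauchy matrix are invertible, so the node recovers these packets. It then cancels the diagonal packets from the transmissions for the two sides adjacent to $e$, and obtains its requested packet on each.

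The load is $(81\cdot11/4+129.6)/729=29/60\approx0.483$. Theorem 1 shows that this is optimal.

## IV. General Achievable Scheme

The scheme is specified by nonnegative rational numbers $u_j(A)$, for $j\in[s]$ and $A\subseteq[s]$. Here $u_j(A)$ is the load that the nodes of $\mathcal K_j$ spend on groups of type $A$. Let $u(A)=\sum_j u_j(A)$.

- **Map Phase:** Node $k$ computes $Z_k$. All blocks are split into equally many packets over a field of characteristic two.

- **Shuffle Phase:** The load $u_j(A)$ is divided equally among the pairs $(\mathcal S,m)$, where $\mathcal S$ is a group of type $A$ and $m\in\mathcal S\cap\mathcal K_j$. For each pair, node $m$ multicasts linear combinations of the packets of
$$\{V_{\alpha,\ell}:\ m\in\mathcal T_\ell,\ \ \mathcal S\subseteq\mathcal T_\alpha\cup\mathcal T_\ell\}.\tag{2}$$

- **Reduce Phase:** Node $k$ jointly solves the equations of all groups containing $k$ and evaluates its functions.

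The inclusion in (2) allows blocks of larger groups into the transmissions for $\mathcal S$. Each node of $\mathcal S$ either knows or requests every such block, so it sees no interference.

**Lemma 1.** *If, for all $A\subseteq[s]$ and $i\notin A$,*
$$2u(A+i)-u_i(A+i)+u(A)-u_i(A)\ge p(A+i),\tag{3}$$
*then $L^*(x)\le\sum_A u(A)$.*

Lemma 1 is proved in Appendix A.

## V. Optimal Communication Load

Define $c_0=0$, $c_s=s/(2s-1)$ and
$$c_\gamma=\frac\gamma2\int_0^1(1-t)^{\gamma-1}\Big(1-\frac t2\Big)^{s-1-\gamma}dt,\qquad 1\le\gamma<s.$$

**Theorem 1.** *For every $s\ge2$ and $x_1,\ldots,x_s\ge2$,*
$$\sum_{A\subseteq[s]}c_{|A|}\,p(A)\le L^*(x)\le\frac{\mu(x)}{1+\mu(x)},\tag{4}$$
*where*
$$\mu(x)=\max\Big\{\frac1{s-1}\sum_i\Big(1-\frac1{x_i}\Big),\ \max_i\Big(1-\frac1{x_i}\Big)\Big\}.$$
*For every hypercube, a linear scheme attains the lower bound. That is, for $q\ge2$,*
$$L^*(q,\ldots,q)=q^{-s}\sum_{\gamma=1}^s\binom s\gamma(q-1)^\gamma c_\gamma.\tag{5}$$

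Theorem 1 is proved in Appendix B. Since $\sqrt{1-t}<1-t/2<1$ on $(0,1)$, we have
$$\frac{\gamma}{s+\gamma-1}<c_\gamma<\frac12,\qquad 1\le\gamma\le s-2.$$
The coefficients for $\gamma=s-1$ and $\gamma=s$ agree with both sides of (1). Thus, for $s\ge3$, the lower bound in (1) is strictly improved for every hypercuboid, and neither side of (1) is tight for a hypercube.

The next theorem answers our question.

**Theorem 2.** *Let $K=sq$ with integers $s\ge2$ and $q\ge3$, and consider the hypercuboids with $K$ nodes and $r=s$.*

1. *If $s<q^2$, some heterogeneous $x$ has $L^*(x)<L^*(q,\ldots,q)$.*
2. *If $s\ge q^2$, every heterogeneous $x$ has $L^*(x)>L^*(q,\ldots,q)$.*

Theorem 2 is proved in Appendix C. The condition $s<q^2$ is the same as $r^3<K^2$. For $q=2$ there is no heterogeneous design to compare.

The two terms of $\mu$ explain the threshold. The first accounts for the fact that a node learns nothing from its own message, and it decreases when the sides become unequal. The second is the requirement of the nodes with the least storage, even if they stay silent. For a heterogeneous design, the second term is at least $q/(q+1)$. This equals the hypercube's first term precisely when $s=q^2$.

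## VI. Numerical Comparison

The table evaluates the results for $q=3$, where the threshold is $s=9$. The three middle columns concern the hypercube. The last column uses (4) and, in its final row, (13) of Appendix C.

| $s$ | Scheme of [3] | Lower bound in (1) | Optimum (5) | Heterogeneous $L^*(x)$ |
|---|---|---|---|---|
| 3 | 0.5111 | 0.4741 | 0.4833 | $\le0.4737$ at $(5,2,2)$ |
| 4 | 0.5079 | 0.4536 | 0.4627 | $\le0.4546$ at $(4,4,2,2)$ |
| 8 | 0.5012 | 0.4254 | 0.4306 | $\le0.4286$ at $(4,4,3,3,3,3,2,2)$ |
| 9 | 0.5007 | 0.4224 | 0.4272 | $\ge0.4274$ for all heterogeneous $x$ |

Near the threshold, much more is gained by changing the Shuffle scheme than by changing the side lengths.

## VII. Conclusions

In this work, we determined the optimal Shuffle load of every cascaded hypercube with long, independent intermediate values. For integer $K/r\ge3$, a heterogeneous hypercuboid can improve on it exactly when $r^3<K^2$. From that point on, the hypercube is the best hypercuboid under optimal shuffling, although it is the worst under the scheme of [3]. The exact load of general heterogeneous hypercuboids remains open, and we have not tried to minimize the number of packets or the decoding cost.

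## Appendix A: Proof of Lemma 1

Choose the number of packets so that all transmission counts are integers. Fix $k\in\mathcal K_i$ and $A\not\ni i$. Let $\mathcal R$ be the packets of type $A+i$ requested by $k$. Let $\mathcal E$ be the transmissions of other nodes for groups that contain $k$ and have type $A$ or $A+i$.

The normalized size of $\mathcal R$ is $p(A+i)/x_i$. Node $k$ belongs to a fraction $2/x_i$ of the groups of type $A+i$ and a fraction $1/x_i$ of those of type $A$. After removing its own transmissions, the normalized size of $\mathcal E$ is the left side of (3) divided by $x_i$. Hence $|\mathcal E|\ge|\mathcal R|$.

Join a transmission in $\mathcal E$ to the packets of $\mathcal R$ allowed in it by (2). Every transmission has a neighbor. Indeed, a group of type $A+i$ can be written as $\mathcal T_\alpha\cup\mathcal T_\ell$ with $m\in\mathcal T_\ell$ and $k\notin\mathcal T_\ell$. For a group of type $A$, first add another node of $\mathcal K_i$.

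This graph is preserved by permuting packet positions, and by permuting the nodes within each $\mathcal K_j$ while fixing $k$. These permutations act transitively on $\mathcal R$. If each transmission spreads one unit equally over its neighbors, every packet therefore receives $|\mathcal E|/|\mathcal R|\ge1$. By Hall's theorem, $\mathcal R$ can be matched into $\mathcal E$.

The sets $\mathcal E$ for different $A$ are disjoint. Thus all packets requested by $k$ are matched to distinct transmissions for groups containing $k$. Once $Z_k$ is cancelled, these transmissions form a square system in the requested packets. Treat the allowed coefficients as independent indeterminates. The matching shows that the determinant is a nonzero polynomial. As in [11], the product of these determinants over $k$ has a nonzero evaluation in a sufficiently large field. ∎

## Appendix B: Proof of Theorem 1

### A. An identity

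For $i\in J\subseteq[s]$, let
$$P_i(J)=\sum_{A:\,i\in A\subseteq J}p(A)=\Big(1-\frac1{x_i}\Big)\prod_{j\notin J}\frac1{x_j}.$$
Given arbitrary real numbers $h_j(J)$, put $h(J)=\sum_{j=1}^s h_j(J)$ and
$$\begin{aligned}\sigma_i(J)&=2h(J)-h(J-i)-h_i(J)-P_i(J),&& i\in J,\\ \pi_j(J)&=h_j(J+j)-h_j(J),&& j\notin J.\end{aligned}$$
Define positive weights $y_1,\ldots,y_s$ and $z_0,\ldots,z_s$ by
$$y_n=\int_0^1\frac{(1-t)^{n-1}(t/2)^{s-n}}{2-t}dt,\qquad z_n=\int_0^1\frac{2(1-t)^n(t/2)^{s-n}}{(2-t)^2}dt.$$
They satisfy $y_n=z_n+z_{n-1}$. Also let
$$\Lambda(x)=\sum_J\sum_{i\in J}y_{|J|}P_i(J)=\int_0^1\sum_i\Big(1-\frac1{x_i}\Big)\prod_{j\ne i}\Big(1-t+\frac t{2x_j}\Big)\frac{dt}{2-t}.$$
We claim that
$$h([s])=\Lambda(x)+2^{1-s}h(\emptyset)+\sum_J\sum_{i\in J}y_{|J|}\sigma_i(J)+\sum_J\sum_{j\notin J}z_{|J|}\pi_j(J).\tag{6}$$

Expand the two double sums and let $n=|J|$. The terms $P_i(J)$ cancel $\Lambda(x)$. Each separately appearing $h_j(J)$ has coefficient $-z_n$, whether or not $j\in J$. After these terms are collected, $h(J)$ has coefficient
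$$2ny_n-(s-n)y_{n+1}-z_n=-\left[\frac{2(1-t)^n(t/2)^{s-n}}{2-t}\right]_{t=0}^{t=1},$$
where terms with a zero factor are omitted. This is $1$ for $n=s$, is $-2^{1-s}$ for $n=0$, and vanishes otherwise. This proves (6).

The case $n=s$ also gives $(2s-1)y_s+z_{s-1}=1$. Therefore
$$\epsilon_s:=\frac{s\,z_{s-1}}{2s-1}=c_s-sy_s.$$
Expanding $\Lambda$ with $1-t+\frac t{2x_j}=(1-\frac1{x_j})(1-t)+\frac1{x_j}(1-\frac t2)$ now yields
$$\sum_A c_{|A|}p(A)=\Lambda(x)+\epsilon_s\,p([s]).\tag{7}$$

### B. Achievability

For the hypercube, $p(A)=p_{|A|}$, where $p_\gamma=(q-1)^\gamma q^{-s}$ is nondecreasing in $\gamma$. Set
$$w_0=0,\qquad w_\gamma=\frac12\Big(\frac{p_\gamma}{s-\gamma}-w_{\gamma-1}\Big),\quad 1\le\gamma<s.$$
By induction, $0\le w_\gamma\le p_\gamma/(s-\gamma)$. For $A\ne[s]$, let $u_j(A)=w_{|A|}$ if $j\notin A$, and $u_j(A)=0$ otherwise. Let $u_j([s])=p_s/(2s-1)$.

If $|A+i|=\gamma<s$, the left side of (3) is $(s-\gamma)(2w_\gamma+w_{\gamma-1})=p_\gamma$. If $\gamma=s$, it is $p_s$. Thus (3) always holds with equality.

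To evaluate the load, apply (6) with $h_j(J)=\sum_{A\subseteq J}u_j(A)$. Summing the equalities (3) over $A\subseteq J-i$ gives $\sigma_i(J)=0$. Moreover, $h(\emptyset)=0$, and the only nonzero $\pi$ terms are $\pi_j([s]-j)=p_s/(2s-1)$. The load $h([s])$ is therefore (7).

For general $x$, write $\mu=\mu(x)$. The numbers $1-(1-1/x_j)/\mu$ are nonnegative and sum to at least one. Scale them down to numbers $\theta_j$ with sum one, and take $u_j(A)=\frac\mu{1+\mu}\theta_jp(A)$. Since $p(A)+p(A+i)=p(A+i)/(1-1/x_i)$, the left side of (3) is
$$\frac\mu{1+\mu}\Big(1+\frac{1-\theta_i}{1-1/x_i}\Big)p(A+i)\ge p(A+i).$$
This proves the upper bound in (4).

### C. Converse

Fix any scheme and normalize entropies by $QNT$. Let $Y_j=(M_k)_{k\in\mathcal K_j}$ and $Y=(Y_1,\ldots,Y_s)$. Let $O_J$ be the blocks whose type is not contained in $J$. We apply (6) with
$$h_j(J)=H(Y_j\mid Y_{<j},O_J).$$
Then $h(J)=H(Y\mid O_J)$, $L\ge h([s])$, and every $\pi_j(J)$ is nonnegative.

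**Lemma 2.** *For $i\in J$ and any finite random variable $U$ jointly distributed with $V$,*
$$\sum_{k\in\mathcal K_i}I(Z_k;Y,U\mid O_J,Y_i)+I(Y_i;Y_{<i}\mid O_J)\le\sigma_i(J)+2I(V;U\mid O_J,Y).$$
*In particular, $\sigma_i(J)\ge I(Y_i;Y_{<i}\mid O_J)\ge0$.*

*Proof.* Order the blocks outside $O_J$, starting with those whose type contains $i$. Let $\iota(v)=I(v;Y,U\mid O_J,\text{earlier blocks})$. Since the blocks are independent, every set $E$ of blocks satisfies
$$I(E;Y,U\mid O_J)\le\sum_{v\in E\setminus O_J}\iota(v).$$
The sets $Z_k\cup R_k$, for $k\in\mathcal K_i$, cover a block twice if its type contains $i$, and once otherwise. Hence
$$\begin{aligned}\sum_k I(Z_k,R_k;Y,U\mid O_J)&\le2I(V;Y,U\mid O_J)-I(V;Y,U\mid O_{J-i})\\&\le2h(J)-h(J-i)+2I(V;U\mid O_J,Y).\end{aligned}$$
By decodability, the left side equals
$$P_i(J)+\sum_k I(Z_k;Y_i\mid O_J)+\sum_k I(Z_k;Y,U\mid O_J,Y_i).$$
The middle term is at least $\sum_kH(M_k\mid O_J)$, and so at least $H(Y_i\mid O_J)=h_i(J)+I(Y_i;Y_{<i}\mid O_J)$. The last assertion follows by taking $U$ constant. ∎

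At this point, (6) gives $L\ge\Lambda(x)$. The next lemma supplies the remaining term of (7). Abbreviate $\pi_j=\pi_j([s]-j)=I(Y_j;O_{[s]-j}\mid Y_{<j})$.

**Lemma 3.** *For every $i\in[s]$,*
$$p([s])\le\pi_i+\sigma_i([s])+2\sum_{j\ne i}\big(\pi_j+\sigma_i([s]-j)\big).$$

*Proof.* Let $D$ be the blocks of type $[s]$, and put $E_k=Z_k\cup(R_k\cap D)$ for $k\in\mathcal K_i$. The sets $Z_k$, $k\in\mathcal K_i$, partition $V$. They remain independent given $Y_i$, because each $M_k$ depends only on $Z_k$.

List $[s]-i$ as $j_1<\cdots<j_{s-1}$. Put $G_0=Y_i$ and $G_n=(G_{n-1},Y_{j_n})$, and define
$$\Psi_n(U)=\sum_{k\in\mathcal K_i}H(E_k\mid G_n,U)+2I(V;U\mid G_n).$$
For constant $U$, decodability gives
$$\Psi_{s-1}(U)=\sum_kH(Z_k\mid Y)\le\sum_kH(Z_k\mid Y_i)=H(V\mid Y_i).\tag{8}$$
The sets $E_k$ cover $D$ twice and the other blocks once. The chain rule, with the blocks of $D$ first, gives $\sum_kH(E_k\mid Y_i,U)\ge H(V\mid Y_i,U)+H(D\mid Y_i,U)$. Thus every $U$ satisfies
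$$\Psi_0(U)\ge H(V\mid Y_i)+H(D\mid Y_i).\tag{9}$$

We next pass from $n$ to $n-1$. Let $j=j_n$, $J=[s]-j$ and $O=O_J$, so that $D\subseteq O$. Given $U$, draw a copy $U'$ from the conditional law of $(Y_j,U)$ given $(O,G_{n-1})$, conditionally independently of $V$. Then $(O,G_{n-1},U')$ has the law of $(O,G_{n-1},(Y_j,U))$, and
$$\begin{aligned}I(V;U'\mid G_{n-1})&=I(O;Y_j,U\mid G_{n-1})\\&=I(O;Y_j\mid G_{n-1})+I(V;U\mid G_n)-I(V;U\mid O,G_n).\end{aligned}$$

We have $E_k\setminus O\subseteq Z_k$. Conditional independence also gives $H(Z_k\mid Z_k\cap O,Y_i)=H(Z_k\mid O,Y_i)$. Revealing $E_k\cap O$ first, we obtain
$$\begin{aligned}H(E_k\mid G_{n-1},U')&\le H(E_k\cap O\mid G_n,U)+H(Z_k\mid O,Y_i),\\ H(E_k\mid G_n,U)&\ge H(E_k\cap O\mid G_n,U)+H(Z_k\mid O,Y,U).\end{aligned}$$
Consequently,
$$\Psi_{n-1}(U')-\Psi_n(U)\le\sum_kI(Z_k;Y,U\mid O,Y_i)-2I(V;U\mid O,G_n)+2I(O;Y_j\mid G_{n-1}).$$

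Put $\beta=I(Y_i;Y_{<i}\mid O)$, which is at most $\sigma_i(J)$. Since $Y$ is a function of $V$ and determines $G_n$, we have $I(V;U\mid O,G_n)\ge I(V;U\mid O,Y)$. By Lemma 2, the first two terms on the right total at most $\sigma_i(J)-\beta$.

If $j>i$, then $I(O;Y_j\mid G_{n-1})=\pi_j$. If $j<i$, this quantity is at most $I(O,Y_i;Y_j\mid Y_{<j})\le\pi_j+\beta$. In both cases,
$$\Psi_{n-1}(U')\le\Psi_n(U)+2\pi_j+2\sigma_i(J).$$

Start with constant $U$ at $n=s-1$ and iterate. By (8) and (9),
$$H(D\mid Y_i)\le2\sum_{j\ne i}\big(\pi_j+\sigma_i([s]-j)\big).$$
Finally, $H(D)=p([s])$ and $I(D;Y_i)\le I(O_{[s]-i},Y_{<i};Y_i)\le\pi_i+\sigma_i([s])$. ∎

Sum Lemma 3 over $i$ and multiply by $z_{s-1}/(2s-1)$. Since $z_{s-1}\le\min(y_s,y_{s-1})$, we get
$$\epsilon_sp([s])\le z_{s-1}\sum_j\pi_j+y_s\sum_i\sigma_i([s])+y_{s-1}\sum_{i\ne j}\sigma_i([s]-j).$$
All these terms occur in (6), and its other terms are nonnegative. Thus $L\ge\Lambda(x)+\epsilon_sp([s])$, and (7) completes the proof. ∎

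## Appendix C: Proof of Theorem 2

Write $L_{\rm h}=L^*(q,\ldots,q)$ and $\rho=q/(2q-1)\in(1/2,3/5]$. Let
$$F=\int_0^1s(1-v)^{s-1}f(v)\,dv,\qquad f(v)=\frac{1-\rho}{1-\rho v}.$$
The substitution $v=(1-\frac1{2q})t$ shows that $\Lambda(q,\ldots,q)$ is the same integral over $[0,1-\frac1{2q}]$. As $0\le f\le1$, Theorem 1 and (7) give
$$F-(2q)^{-s}\le L_{\rm h}\le F+\epsilon_s(1-1/q)^s.\tag{10}$$

### A. The case $s<q^2$

If $s=2$, the two sides of (1) coincide. The claim follows because the hypercube is the unique maximizer of $L_{\rm c}$. If $s=q=3$, then (4) gives $L^*(5,2,2)\le9/19<29/60=L_{\rm h}$.

Now consider the other cases, all of which have $s\ge3$. The density $s(1-v)^{s-1}$ has mean $\frac1{s+1}$ and variance $\frac{s}{(s+1)^2(s+2)}$. Also, $f''/2\ge\rho^2(1-\rho)\ge1/8$. Taylor's theorem and (10) yield
$$L_{\rm h}\ge f\Big(\frac1{s+1}\Big)+\frac{s}{8(s+1)^2(s+2)}-6^{-s}>f\Big(\frac1{s+1}\Big).$$
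For the last step, note that $3/640>1/216$ at $s=3$, and that the fraction shrinks by a factor less than 6 when $s$ increases by one.

We have $f(\frac1{s+1})=\frac\nu{1+\nu}$ with $\nu=\frac{(s+1)(q-1)}{sq}$. By (4), it suffices to find $x$ with sum $sq$ and $\mu(x)\le\nu$. Equivalently, we need
$$\min_i\frac1{x_i}\ge\frac{s-q+1}{sq},\tag{11}$$
$$\sum_i\frac1{x_i}\ge\frac sq+\frac{q-1}{sq}.\tag{12}$$
If $\max_i x_i=q+1$, then (11) is exactly the assumption $s\le q^2-1$. Three choices cover the remaining parameters.

- *$q\ge4$ and $3\le s\le q$.* Take $x=(K-2s+2,2,\ldots,2)$. Then (11) holds since $x_1\le sq$. The left side of (12) exceeds $(s-1)/2$. Its right side is at most $1$ for $s=3$, and less than $5/4$ for $s\ge4$.

- *$q\ge4$ and $q<s<q^2$.* Take one side equal to $2$, take $q-2$ sides equal to $q+1$, and let the rest equal $q$. The left side of (12) is $\frac sq+\frac{(q-2)(q-1)}{2q(q+1)}$. This suffices because $s(q-2)\ge2(q+1)$.

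- *$q=3$ and $4\le s\le8$.* Take two sides equal to $4$, two equal to $2$, and the rest equal to $3$. Then (12) reduces to $1/6\ge2/(3s)$.

### B. The case $s\ge q^2$

Put
$$\tau_n=\frac{n-1}{2n-1},\qquad\tau=\tau_{q+1},\qquad d=s-q^2,\qquad\delta=\frac d{(4q^2-1)s},$$
and note that $\tau-\tau_q=1/(4q^2-1)$. We show that every heterogeneous $x$ with sum $sq$ satisfies
$$L_{\rm h}<\tau-\frac\delta4-\frac{0.087}{q^4}\le L^*(x).\tag{13}$$

*The left inequality.* If $d\ge1$, the upper bound in (4) gives
$$\tau-L_{\rm h}\ge\frac d{(2q+1)(s(2q-1)-q)}\ge\delta.$$
This suffices, because $\delta\ge\frac1{(4q^2-1)(q^2+1)}\ge0.2q^{-4}$.

Let $d=0$. Integrating the derivative of $(1-v)^s/(1-\rho v)$ over $[0,1]$ gives
$$F=\frac{s(1-\rho)}{s-\rho}-\rho(1-\rho)^2\,\Gamma(\rho),\qquad\Gamma(\rho)=\frac s{s-\rho}\int_0^1\frac{v(1-v)^{s-1}}{(1-\rho v)^2}dv.$$
The first term equals $\tau$ when $s=q^2$. The function $\Gamma$ is increasing, and
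$$8\epsilon_s=\Gamma(1/2)\ge\int_0^1v(1+v)(1-v)^{s-1}dv=\frac{s+4}{s(s+1)(s+2)}\ge\frac1{s^2}.$$
Furthermore, $\rho(1-\rho)^2\ge0.096$ and $(1-1/q)^s\le e^{-3}<0.05$. By (10),
$$\tau-L_{\rm h}\ge(0.096-0.05/8)\,\Gamma(1/2)>0.089\,q^{-4}.$$

*The right inequality.* Order the sides so that $x_1\ge\cdots\ge x_s$, and fix any scheme. Let $g_j(J)$ and $g(J)$ be the entropies $h_j(J)$ and $h(J)$ of Appendix B, multiplied by $\prod_{l\notin J}x_l$. They are nonnegative, and $L\ge g([s])$. The inequality $\sigma_i(J)\ge0$ becomes
$$2g(J)\ge1-\frac{1-g(J-i)}{x_i}+g_i(J).\tag{14}$$
Dropping the last term gives
$$\tau_{x_i}-g(J)\le\frac{\tau_{x_i}-g(J-i)}{2x_i}.\tag{15}$$
In particular, if $J$ contains at least $b$ sides equal to $q$, then
$$g(J)\ge\tau_q-\tfrac12(2q)^{-b}.\tag{16}$$
Since $x$ is heterogeneous, $x_1\ge q+1$. There are three cases.

*Case 1: $x_1\ge q+2$.* If $x_1\ge2q+1$, then (14) gives $L\ge\tau$ directly. Otherwise $x_2\ge q$, because $2q+(s-1)(q-1)<sq$. Two applications of (14) give $g([s]-1)\ge\frac{q-1}{2q}$ and
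$$2L\ge1-\frac{q+1}{2q(q+2)}\ge2\tau.$$

*Case 2: $x_1=q+1$, and exactly $m\ge2$ sides have this length.* At most $m$ sides are shorter than $q$. Hence at least $b=\max(s-2m,0)$ sides equal $q$. As $s\ge9$, we have $m+b\ge5$. Apply (15) to the $m$ long sides and then use (16):
$$\tau-L\le(2q+2)^{-m}\Big(\frac1{4q^2-1}+\frac{(2q)^{-b}}2\Big)\le\frac1{16q^4}+\frac1{64q^5}<\frac{0.087}{q^4}.$$

*Case 3: $x=(q+1,q,\ldots,q,q-1)$.* Let $J=[s]-1$ and $g'=g(J)+g_1(J)$. Since $\pi_1(J)\ge0$, we have $g_1([s])\ge g_1(J)/(q+1)$. Thus (14) gives
$$\tau-L\le\frac{\tau-g'}{2q+2}.$$
Next, sum (14) over $i\in J$ and use $\sum_{i\in J}g_i(J)=g(J)-g_1(J)$. This yields
$$(2s-3)g'\ge\sum_{i\in J}\Big(1-\frac{1-g(J-i)}{x_i}\Big).$$
Each $J-i$ contains at least six sides equal to $q$. By (16), $g(J-i)\ge\tau_q-\xi$, where $\xi=\frac12(2q)^{-6}$. Substituting $\sum_{i\in J}\frac1{x_i}=\frac{s-1}q+\frac1{q(q-1)}$, we find
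$$g'\ge\tau_q+\frac{q(q-2)}{(2s-3)(2q-1)(q-1)}-\xi.$$
Therefore
$$\begin{aligned}\tau-L&\le\frac{2d+q+3/(q-1)}{(2q+2)(4q^2-1)(2s-3)}+\frac\xi8\\&\le\frac\delta4+\frac1{q^4}\Big(\frac{q+3/2}{2q+2}\cdot\frac{q^2}{4q^2-1}\cdot\frac{q^2}{2q^2-3}+\frac1{1024q^2}\Big).\end{aligned}$$
Each fraction in the parentheses decreases with $q$. At $q=3$, the expression in parentheses is $\frac{243}{2800}+\frac1{9216}<0.087$. This proves (13) and the theorem. ∎
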